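# Exact Generalization Error of Wide Neural Networks on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Xu, Chen and Lin showed that an early stopped wide two-layer ReLU network on an interval attains the minimax rate $n^{-2/3}$ over a ball in the reproducing kernel Hilbert space of the neural tangent kernel (NTK). We replace this bound by exact asymptotics in every dimension $d$. For every atomless input distribution with a nonzero absolutely continuous part and a finite moment of order greater than $4+2/d$, we show that: $i)$ the worst-case error of early stopping is an explicit multiple $\kappa_d>1$ of the minimax error, with $\kappa_1\approx1.213$; $ii)$ a linear combination of finitely many checkpoints from one training run comes arbitrarily close to the minimax constant. The exponent $4+2/d$ cannot be lowered. For densities bounded above and below on a convex body, we further show that: $iii)$ one deterministic formula gives the realized error at all training times simultaneously, including the transition to interpolation; $iv)$ consequently, no stopping rule attains the minimax constant, even if it knows the regression function.

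**Keywords:** early stopping, neural tangent kernel, Pinsker constant, Poisson process.

## 1 Introduction

A sufficiently wide network trained by gradient flow behaves like kernel regression with the NTK [7]. Lai, Xu, Chen and Lin [9] made this approximation uniform in the input and in time, and applied it to data on $[0,1]$. If the regression function lies in the reproducing kernel Hilbert space (RKHS) of the NTK, stopping at a time of order $n^{2/3}$ gives excess risk $O(n^{-2/3})$ [9, Theorem 4.1]. For equally spaced inputs, training beyond a time of order $n^2\log n$ gives excess risk bounded away from zero [9, Theorem 4.2].

These results leave three questions. The first is whether early stopping is asymptotically optimal, or only optimal up to a constant. The second is whether the inputs must be bounded. The third is what happens between the two time scales, and at stopping times that depend on the data. We answer these questions for the network and training procedure of [9], in every dimension.

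### 1.1 Contributions

• *The exact cost of early stopping.* Theorem 4.1 computes the minimax error and the worst-case error of early stopping. Their ratio depends only on $d$. On the real line, early stopping loses about $21\%$, and combining checkpoints removes the loss.

• *General input distributions.* The distribution may have unbounded support and a singular part, and its density may vanish or be unbounded. On the real line any moment of order above six suffices. Below order six, even the rate $n^{-2/3}$ can fail for every estimator.

• *The entire training path.* Theorem 3.1 describes the realized risk, with the supremum over time inside the probability. For regular densities it covers all $t\ge0$, and hence every data-dependent stopping rule. In the window $t\asymp n^{1+1/d}$ the risk is governed by a prediction problem on a Poisson process.

### 1.2 Related works

The rate in [9] was extended to deep networks on bounded domains of $\mathbb R^d$ in [12]. Explicit width requirements for such rates appear in [15, 21]. These works do not identify leading constants.

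The closest earlier result is by Li, Gan, Shi and Lin [11]. Under a regularity condition on the eigenfunctions, they express the noise-averaged risk of kernel gradient flow through the spectrum, up to a factor $1+o_P(1)$. Their formula applies to a deterministic stopping time in a range that excludes interpolation. Theorem 3.1 needs no eigenfunction condition, is simultaneous in time, and continues through interpolation. For kernel interpolation itself, see the lower bounds in [6, 18], the upper bounds growing with $n$ in [1], and the heuristic prediction in [14].

Exact minimax constants over ellipsoids go back to Pinsker [17]; see [4] for random design and [13] for kernels in large dimension. We use his filter and his Gaussian prior. An analogous inefficiency of smoothing splines was computed in [3]. Eigenvalue asymptotics of the kind in Theorem 2.2 belong to the theory of Birman and Solomyak [2] and were applied to the NTK in [20]. We prove the version that we need.

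Our proofs also borrow several ideas: the screening effect in kriging [19], local Poisson approximation [16], Chentsov's half-space representation of Lévy's Brownian motion, Karamata's approximation argument, the disjoint bumps of [18], and the maximal inequality for ordered smoothers [8].

**Notation.** Put $\gamma=d/(d+1)$ and $z_x=(x,1)\in\mathbb R^{d+1}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Positive constants $c,C$ do not depend on $n$ or $t$.

We observe
$$y_i=f_\star(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i\sim\mu$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$. The excess risk is $\mathcal E(f)=\|f-f_\star\|_\mu^2$. We denote by $p$ the density of the absolutely continuous part of $\mu$.

## 2 Neural tangent kernel and its spectral asymptotics

The network is
$$f^m_\theta(x)=m^{-1/2}\sum_{r=1}^{2m}a_r(\langle w_r,x\rangle+b_r)_++b .$$
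Initially $b=0$, the parameters of the first $m$ neurons are independent standard Gaussians, and $(a_{r+m},w_{r+m},b_{r+m})=(-a_r,w_r,b_r)$. All parameters follow the gradient flow of $\frac1{2n}\sum_i(y_i-f^m_\theta(x_i))^2$. We write $f^m_t$ for the network at time $t$.

With $\psi=\psi(x,x')$ the angle between $z_x$ and $z_{x'}$, the NTK is
$$K(x,x')=1+\tfrac2\pi(\pi-\psi)\langle z_x,z_{x'}\rangle+\tfrac1\pi|z_x||z_{x'}|\sin\psi .$$
Let $\mathcal H$ be its RKHS on $\mathbb R^d$ and let $K_x=K(x,\cdot)$. For a measure $\rho$, put $T_\rho=\int K_x\otimes K_x\,d\rho(x)$. Let $T=T_\mu$ and $T_X=T_{\mu_n}$, where $\mu_n$ is the empirical measure of the inputs. Kernel gradient flow is
$$f_t=\int_0^te^{-uT_X}\,du\;\frac1n\sum_iy_iK_{x_i}.$$

**Proposition 2.1** ([9, Propositions 2.1 and 3.2]). *Fix data with distinct inputs in a compact set $\mathcal X$. The Gram matrix is positive definite, and $\sup_{t\ge0}\sup_{x\in\mathcal X}|f^m_t(x)-f_t(x)|\to0$ in probability as $m\to\infty$.*

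Let $|B^d|$ be the volume of the unit ball, and define
$$J(x)=\pi^{-d}|z_x|^{d-1},\quad k_d=d!\,|B^d|,\quad a_d=(2\pi)^{-d}|B^d|\,k_d^{\gamma},\quad G_d=\Gamma(1-\gamma)(2-2^\gamma).$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T$, with eigenfunctions $\phi_j$ orthonormal in $L^2(\mu)$.

**Theorem 2.2** (Eigenvalue asymptotics). *If $\mu$ has a finite second moment, then*
$$\lim_{\lambda\to0}\lambda^\gamma\,\#\{j:\lambda_j>\lambda\}=A:=a_d\int J^{1-\gamma}p^\gamma\,dx<\infty .$$

Late in training, the positions of individual samples matter. Let $\Pi=\{u_i\}$ be a Poisson process of unit intensity on $\mathbb R^d$. For $\tau>0$ define
$$F_d(\tau)=\mathbf E\inf_{\alpha}\Big\{2\sum_i\alpha_i|u_i|-\sum_{i,j}\alpha_i\alpha_j|u_i-u_j|+\frac1\tau\sum_i\alpha_i^2\Big\},$$
where $\alpha$ ranges over finitely supported sequences with sum one.

**Theorem 2.3** (The variance profile). *There is a unique positive measure $\zeta_d$ on $[0,\infty)$ with $F_d(\tau)=\int(1+\tau\lambda)^{-1}d\zeta_d(\lambda)$. The function*
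$$V_d(\tau)=\int_{(0,\infty)}\frac{(1-e^{-\tau\lambda})^2}{\lambda}\,d\zeta_d(\lambda)$$
*is continuous, strictly increasing and bounded. Moreover, $V_d(\tau)\sim a_dG_d\tau^\gamma$ as $\tau\to0$, and $V_1(\infty)=2/3$.*

Both theorems are proved in Appendix B.

## 3 The risk curve converges uniformly in time

**Assumption 1.** We have $\|f_\star\|_{\mathcal H}\le R$. The distribution $\mu$ has no atoms, $\int p>0$, and $\int|x|^q\,d\mu<\infty$ for some $q>2$.

**Assumption 2.** In addition, $\mu=p\,dx$ is supported on a compact convex set $\mathcal X$ with nonempty interior, and $c\le p\le C$ on $\mathcal X$.

As in [9], the width is taken large for each sample size. Thus "with high probability" means $\lim_n\liminf_m\mathbf P(\cdot)=1$, and $o_P$ has the corresponding meaning. The function $f_\star$ may depend on $n$, so our statements are uniform over the ball.

Put $h_n(x)=(J(x)/(np(x)))^{1/d}$ and
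$$B(t)=\sum_je^{-2t\lambda_j}\langle f_\star,\phi_j\rangle_\mu^2,\qquad v_n(t)=\int_{\{p>0\}}V_d\Big(\frac{t\,h_n(x)}n\Big)p(x)\,dx .$$
Let $\mathcal R_n(t)=B(t)+\sigma^2v_n(t)$. The inequality $\lambda e^{-2t\lambda}\le1/(2et)$, Theorem 2.3 and dominated convergence give
$$B(t)\le\frac{R^2}{2et},\qquad v_n(t)\sim AG_d\frac{t^\gamma}{n}\quad\text{if }0<t=o(n^{1/\gamma}).\tag{1}$$
Under Assumption 2, $v_n(t)\asymp\min\{t^\gamma/n,1\}$.

**Theorem 3.1** (Risk along the training path). *Consider either of the following cases.*

*I. Assumption 1 holds, $0<\beta<1-2/q$, and $\mathcal T_n=[0,n^\beta]$.*

*II. Assumption 2 holds, $0<\beta<1$, and $\mathcal T_n=[0,\infty)$.*

*Then*
$$\sup_{t\in\mathcal T_n}\frac{|\mathcal E(f^m_t)-\mathcal R_n(t)|}{\mathcal R_n(t)+n^{-\beta}}=o_P(1).$$

The main work is the following statement, proved in Appendix C.

**Proposition 3.2.** *The conclusion of Theorem 3.1 holds with $f_t$ in place of $f^m_t$.*

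*Proof of Theorem 3.1.* The inputs are almost surely distinct. It therefore suffices to show that, for fixed data with distinct inputs,
$$\sup_{t\in\mathcal T_n}\|f^m_t-f_t\|_\mu\to0\quad\text{in probability as }m\to\infty.\tag{2}$$
In case II this follows from Proposition 2.1.

In case I, $\int_0^t|\dot\theta|^2$ is at most the initial loss. Hence $|\theta(t)-\theta(0)|\le D:=(n^\beta|y|^2/2n)^{1/2}$ on $\mathcal T_n$. Since $f_0^m=0$, the Cauchy–Schwarz inequality gives
$$|f^m_t(x)|\le D+Dm^{-1/2}(2|\theta(0)|+D)|z_x|=O_P(1)\,|z_x|,$$
uniformly in $x$ and $t\in\mathcal T_n$. Also $|f_t(x)|\le C|z_x|$, with $C$ depending on the data. Apply Proposition 2.1 on a large ball, and use $\int|z_x|^2d\mu<\infty$ outside it. ∎

## 4 The generalization performance of wide neural networks on $\mathbb R^d$

### 4.1 Early stopping misses the minimax constant by a universal factor

Define
$$s_n=\Big(\frac{(2\gamma+1)(\gamma+1)\,nR^2}{\gamma\sigma^2A}\Big)^{\frac1{1+\gamma}},\qquad \mathcal M_n=\frac{(1+\gamma)R^2}{\gamma s_n}\asymp n^{-\frac{d+1}{2d+1}},$$
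$$\kappa_d=\Big(\frac{(2\gamma+1)(\gamma+1)G_d}{(2e)^\gamma}\Big)^{\frac1{1+\gamma}},\qquad t_\star=\frac{s_n}{2e\kappa_d}.$$

**Theorem 4.1** (Exact constants). *Suppose Assumption 1 holds with $q>4+2/d$. Take $\mathcal T_n=[0,n^\beta]$ with $\frac1{1+\gamma}<\beta<1-\frac2q$, or $\mathcal T_n=[0,\infty)$ if Assumption 2 holds. Then $\kappa_d>1$, and the following statements hold for every $\epsilon>0$.*

*i) For any sequence of estimators $\hat f_n$, there is a sequence $f_\star$ in the ball such that $\mathcal E(\hat f_n)\ge(1-\epsilon)\mathcal M_n$ with high probability.*

*ii) For every sequence $f_\star$ in the ball, $\mathcal E(f^m_{t_\star})\le(\kappa_d+\epsilon)\mathcal M_n$ with high probability.*

*iii) There is a sequence $f_\star$ in the ball with $\mathcal E(f^m_{t_\star})=(\kappa_d+o_P(1))\mathcal M_n$. There is also one for which, with high probability,*
$$\inf_{t\in\mathcal T_n}\mathcal E(f^m_t)\ge\begin{cases}(\kappa_d-\epsilon)\mathcal M_n,&d\ge2,\\ 0.995\,\kappa_1\mathcal M_n,&d=1.\end{cases}$$

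*iv) There are $N$ and real weights $\alpha_1,\dots,\alpha_N$, depending only on $d$ and $\epsilon$, such that for every sequence $f_\star$ in the ball, with high probability,*
$$\mathcal E\Big(\sum_{k=1}^N\alpha_kf^m_{ks_n}\Big)\le(1+\epsilon)\mathcal M_n .$$

Parts $i)$ and $iv)$ identify $\mathcal M_n$ as the exact minimax error in probability. Part $iii)$ covers every stopping rule with values in $\mathcal T_n$, including the rule that minimizes the true risk.

On the real line,
$$\mathcal M_n=\frac{(3/2)^{1/3}}{\pi}\Big(\frac{R\sigma^2\int\sqrt p}{n}\Big)^{2/3},\qquad\kappa_1\approx1.213 .$$
For uniform inputs on $[0,1]$, the bound $O(n^{-2/3})$ of [9] therefore becomes the exact worst-case error $\kappa_1\mathcal M_n\approx0.442\,(R\sigma^2/n)^{2/3}$.

**Proposition 4.2** (The moment exponent is sharp). *Let $2<q<4+2/d$. There is a distribution with a density and a finite $q$-th moment such that, for all estimators $\hat f_n$ and all $C$,*
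$$\limsup_n\sup_{\|f_\star\|_{\mathcal H}\le R}\mathbf P\big(\mathcal E(\hat f_n)\ge Cn^{-\frac{d+1}{2d+1}}\big)\ge\tfrac14 .$$

The proofs are in Appendix D.

### 4.2 The transition to overfitting

**Corollary 4.3.** *Suppose Assumption 2 holds, and let $\hat t$ be any finite random time with $\hat t\to\infty$ in probability. Then $\mathcal E(f^m_{\hat t})=o_P(1)$ if and only if $\hat t=o_P(n^{1+1/d})$. If $\hat t/n^{1+1/d}\to L\in[0,\infty]$ in probability, then*
$$\mathcal E(f^m_{\hat t})=\sigma^2\int_{\mathcal X}V_d\big(L(J/p)^{1/d}\big)\,p\,dx+o_P(1).$$

*Proof.* Theorem 3.1 and (1) give $\mathcal E(f^m_{\hat t})=\sigma^2v_n(\hat t)+o_P(1)$. The claims follow from the properties of $V_d$. ∎

For $d=1$, consistency is thus lost at $t\asymp n^2$. For $t\gg n^2$ the excess risk tends to $2\sigma^2/3$.

## 5 Discussion and conclusion

Early stopping attains the minimax rate under weak conditions on the inputs, but it does not attain the minimax constant. The loss comes from the shape of the filter $1-e^{-t\lambda}$. A better choice of $t$ cannot remove it, whereas combining checkpoints changes the filter and does.

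Our results are asymptotic: we do not quantify the required width or the rate at which the probabilities tend to one. We also leave open the endpoint $q=4+2/d$, times beyond $n^\beta$ under Assumption 1 alone, and the factor $0.995$ in Theorem 4.1 $iii)$.

## Appendix A. The local structure of the kernel

For a compactly supported signed measure $\nu$, write $\nu(g)=\int g\,d\nu$ and $\|\nu\|_K^2=\iint K\,d\nu\,d\nu$. For a finite positive measure $\rho$ with compact support, quadratic optimization gives
$$\begin{aligned}P(x;\rho)&:=\langle K_x,(I+T_\rho)^{-1}K_x\rangle_{\mathcal H}\\&=\min_w\{\|\delta_x-w\rho\|_K^2+\rho(w^2)\}=\max_g\{2g(x)-\|g\|_{\mathcal H}^2-\rho(g^2)\}.\end{aligned}\tag{A.1}$$
Let $\mathcal X\subset\{|y|\le B_0\}$ be a convex body, and let $\|\cdot\|_{\mathcal X}$ be the RKHS norm of $K$ restricted to $\mathcal X$. If $x\in\mathcal X$ and $\rho$ is supported on $\mathcal X$, this norm may be used in (A.1).

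Put $M_x=\pi^{-1}(|z_x|^2I-xx^{\mathsf T})^{1/2}$, so that $\det M_x=J(x)$. Differentiating $y\mapsto z_y/|z_y|$ shows that $\psi(y,y')\sim\pi|z_x|^{-2}|M_x(y-y')|$ as $y,y'\to x$. Moreover,
$$\|K_y-K_{y'}\|_{\mathcal H}^2=2|y-y'|^2+\tfrac2\pi|z_y||z_{y'}|(2\psi\cos\psi-\sin\psi).$$
Consequently,
$$\begin{gathered}\|K_y-K_{y'}\|_{\mathcal H}^2\le C|y-y'|\quad\text{on }\mathcal X,\\ \|K_y-K_{y'}\|_{\mathcal H}^2\sim2|M_x(y-y')|\quad\text{as }y,y'\to x.\end{gathered}\tag{A.2}$$
Taking $w\rho$ to be the normalized restriction of $\rho$ to a closed ball gives
$$P(x;\rho)\le Cr+1/\rho(B(x,r)).\tag{A.3}$$

Let $(w,b)$ be a standard Gaussian vector in $\mathbb R^{d+1}$. Let $\omega$ be twice the density of $-b/|w|$, which is continuous and positive. With $d\theta$ the uniform probability on $\mathbb S^{d-1}$, the Gaussian orthant formula reads
$$1-\psi(y,y')/\pi=\iint\mathbf 1_{\theta\cdot y>c}\,\mathbf 1_{\theta\cdot y'>c}\;\omega(c)\,dc\,d\theta.\tag{A.4}$$
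The kernel $K-1-\langle z_y,z_{y'}\rangle(1-\psi/\pi)$ equals $2\mathbf E(w\cdot y+b)_+(w\cdot y'+b)_+$, so it is positive semidefinite. For every unit vector $\mathsf e\in\mathbb R^{d+1}$, the kernel $K$ therefore dominates $\langle\mathsf e,z_y\rangle\langle\mathsf e,z_{y'}\rangle(1-\psi/\pi)$. It follows that
$$\Big\|y\mapsto\langle\mathsf e,z_y\rangle\iint\alpha(\theta,c)\mathbf 1_{\theta\cdot y>c}\,dc\,d\theta\Big\|_{\mathcal H}^2\le\iint\frac{\alpha^2}{\omega}\,dc\,d\theta.\tag{A.5}$$
Computing $\lim_{h\downarrow0}2\psi(x,x+hv)/(\pi h)$ from (A.4) gives
$$\int|\theta\cdot v|\,\omega(\theta\cdot x)\,d\theta=2|M_xv|/|z_x|^2.\tag{A.6}$$

We next define the limiting problem. Let $\Lambda(d\xi)=(2\pi)^{-d}k_d|\xi|^{-d-1}d\xi$, so that $|u|=\int(1-\cos\xi\cdot u)\,d\Lambda$. For compactly supported $\nu$ of total mass zero, put
$$W(\nu)=-\iint|u-v|\,d\nu\,d\nu=\int|\hat\nu|^2d\Lambda .$$
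For a nonzero Radon measure $\rho$ on $\mathbb R^d$, let
$$P_\infty(\rho)=\inf\{W(\delta_0-w\rho)+\rho(w^2):w\in C_c,\ \rho(w)=1\}.$$
Identifying $\Pi$ with its counting measure, we have $F_d(\tau)=\mathbf EP_\infty(\tau\Pi)$.

Let $\mathcal L$ be the real Hilbert space of $\alpha\in L^2(\Lambda)$ with $\alpha(-\xi)=\overline{\alpha(\xi)}$. Let $\mathcal B$ consist of the functions
$$g(u)=g(0)+\int(e^{i\xi\cdot u}-1)\alpha\,d\Lambda,\qquad\alpha\in\mathcal L .$$
The Fourier transform of $g$ away from the origin determines $\alpha$, and we set $|g|_*=\|\alpha\|$. This seminorm is translation invariant, and
$$|\nu(g)|\le|g|_*W(\nu)^{1/2},\qquad|g(\cdot/h)|_*^2=|g|_*^2/h .$$
The Sobolev space $H^s(\mathbb R^d)$ with $s=(d+1)/2$ is contained in $\mathcal B$. On it, $|g|_*^2=(2\pi)^{-d}k_d^{-1}\int|\hat g|^2|\xi|^{d+1}d\xi$.

**Lemma A.1.** $P_\infty(\rho)=\sup_{g\in C_c^\infty}\{2g(0)-|g|_*^2-\rho(g^2)\}$.

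*Proof.* For an admissible $w$ and $\nu=\delta_0-w\rho$,
$$2g(0)=2\nu(g)+2\rho(wg)\le|g|_*^2+W(\nu)+\rho(g^2)+\rho(w^2).$$
So the supremum is at most $P:=P_\infty(\rho)$.

For the converse, let $(\alpha,w_*)$ be the point of least norm in the closure of the affine set of pairs $(\hat\nu,w)$ in $\mathcal L\oplus L^2(\rho)$. Its squared norm is $P$, and so is its inner product with every such pair. Let $g_0\in\mathcal B$ have coefficient $\alpha$ and $g_0(0)=0$. Then $\rho((w_*-g_0)w)=P$ whenever $w\in C_c$ and $\rho(w)=1$. Hence $g=g_0+P$ equals $w_*$ $\rho$-almost everywhere, and $2g(0)-|g|_*^2-\rho(g^2)=P$.

It remains to approximate $g$ by test functions. Take $\chi\in C_c^\infty$ equal to one near the origin, and put $\chi_L=\chi(\cdot/L)$. For any $f\in\mathcal B$, split its coefficient at $|\xi|=1$. The high frequencies give a constant plus an $H^s$ function, both of size at most $C|f|_*$. The low frequencies give a smooth function whose derivatives of any fixed order are bounded by $C|f|_*$ on the support of $\chi$. Thus $\chi f\in H^s$ and $|\chi f|_*\le C(|f|_*+|f(0)|)$. By scaling, the same bound holds for $\chi_Lf$ with $L\ge1$.

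If $f$ is a constant plus a Schwartz function, then $|\chi_Lf-f|_*\to0$, because $|\chi_L-1|_*=L^{-1/2}|\chi|_*$. Such functions are dense in $\mathcal B$, so $|\chi_Lg-g|_*\to0$. Also $\chi_Lg\to g$ in $L^2(\rho)$. Finally, mollifications of $\chi_Lg$ converge to it in $H^s$ and uniformly. ∎

For Lebesgue measure, Lemma A.1 and the substitution $\lambda=k_d|\xi|^{-d-1}$ give
$$b_d:=P_\infty(\mathrm{Leb})=\frac1{(2\pi)^d}\int\frac{d\xi}{1+|\xi|^{d+1}/k_d}=\int_0^\infty\frac{a_d\gamma\lambda^{-\gamma}}{1+\lambda}\,d\lambda.\tag{A.7}$$

**Lemma A.2.** *Let $x\in\mathcal X$.*

*i) For $g\in\mathcal B$, we have $\|g\|_{\mathcal X}\le C(|g|_*+|g(x)|)$.*

*ii) For $g\in C_c^\infty$ and $g_h(y)=g(M_x(y-x)/h)$, we have $\limsup_{h\to0}h\|g_h\|_{\mathcal X}^2\le|g|_*^2$.*

*Proof.* For a finitely supported $\nu$ of mass zero, put $U_\nu(\theta,c)=\nu(\{u:\theta\cdot u>c\})$. Then
$$\int U_\nu^2\,dc=-\tfrac12\iint|\theta\cdot(u-v)|\,d\nu\,d\nu .$$

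$i)$ If $\nu$ is supported on $\mathcal X$, then $U_\nu=0$ for $|c|>B_0$. Hence $\|\nu\|_K^2\ge\iint U_\nu^2\,\omega\ge cW(\nu)$. For $\nu$ of arbitrary mass, apply this to $\nu-\nu(1)\delta_x$ and use $|\nu(1)|\le\|\nu\|_K$. This gives $|\nu(g)|\le C(|g|_*+|g(x)|)\|\nu\|_K$, which is the claim.

$ii)$ By (A.6), the squared norm of $U_\nu$ in $L^2(\omega(\theta\cdot x)\,dc\,d\theta)$ is $W(\nu\circ M_x^{-1})/|z_x|^2$. The functional $U_\nu\mapsto\nu(g\circ M_x)$ therefore has norm at most $|z_x||g|_*$. Let $\alpha$ be its Riesz representative. Taking $\nu=\delta_u-\delta_0$ gives
$$g(M_xu)-g(0)=\iint\alpha(\theta,c)(\mathbf 1_{\theta\cdot u>c}-\mathbf 1_{0>c})\,\omega(\theta\cdot x)\,dc\,d\theta .$$
For $u=(y-x)/h$ with $y\in\mathcal X$, the integrand vanishes outside $E_h=\{|\theta\cdot x+hc|\le B_0\}$. Thus
$$g_h(y)=c_h+\iint_{E_h}\alpha\,\mathbf 1_{\theta\cdot y>\theta\cdot x+hc}\;\omega(\theta\cdot x)\,dc\,d\theta .$$
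Here $|c_h|\le|g(0)|+C\iint_{|c|\le2B_0/h}|\alpha|=o(h^{-1/2})$, since $\alpha$ is square integrable.

Let $\ell(y)=\langle z_x,z_y\rangle/|z_x|$, which has finite norm $\|\ell\|_{\mathcal X}$. Change variables to $c'=\theta\cdot x+hc$ and apply (A.5). By dominated convergence,
$$h\|\ell\,(g_h-c_h)\|_{\mathcal X}^2\le\iint_{E_h}\frac{\alpha^2\,\omega(\theta\cdot x)^2}{\omega(\theta\cdot x+hc)}\,dc\,d\theta\le|z_x|^2|g|_*^2+o(1).$$
Since $\ell$ is affine, $(\ell(x)-\ell)g_h=h\,\tilde g((\cdot-x)/h)$ for a fixed $\tilde g\in C_c^\infty$. By $i)$, this function has norm $O(h^{1/2})$. As $\ell(x)=|z_x|$, the claim follows. ∎

**Proposition A.3** (Local limit). *Let $x$ be an interior point of $\mathcal X$, let $h_n\to0$ be positive numbers, and let $\rho_n$ be finite measures on $\mathcal X$. Let $\tilde\rho_n$ be the image of $h_n\rho_n$ under $y\mapsto M_x(y-x)/h_n$. If $\tilde\rho_n\to\rho\ne0$ vaguely, then $P(x;\rho_n)/h_n\to P_\infty(\rho)$.*

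*Proof.* Given $w\in C_c$ with $\rho(w)=1$, use the weight $y\mapsto h_nw(M_x(y-x)/h_n)/\tilde\rho_n(w)$ in the minimum in (A.1). The resulting signed measure $\nu_n$ has mass zero and bounded total variation, and it is supported within $O(h_n)$ of $x$. By (A.2),
$$\|\nu_n\|_K^2=-\tfrac12\iint\|K_y-K_{y'}\|_{\mathcal H}^2\,d\nu_n\,d\nu_n=h_n(W(\delta_0-w\rho)+o(1)).$$
The penalty is $h_n(\rho(w^2)+o(1))$. This proves the upper bound.

For the lower bound, use $h_ng_{h_n}$ in the maximum in (A.1). By Lemma A.2, $\liminf P(x;\rho_n)/h_n\ge2g(0)-|g|_*^2-\rho(g^2)$. Now apply Lemma A.1. ∎

## Appendix B. Proofs for Section 2

Call a function $\varphi$ *admissible* if $(1+\lambda)\varphi(\lambda)$ extends continuously to $[0,\infty]$.

**Lemma B.1.** *For admissible $\varphi$ and $\epsilon>0$, there are finitely many $\alpha_k\in\mathbb R$ and $u_k>0$ such that*
$$\Big|\varphi(\lambda)-\sum_k\frac{\alpha_k}{1+u_k\lambda}\Big|\le\frac\epsilon{1+\lambda}\qquad\text{for all }\lambda\ge0 .$$

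*Proof.* With $v=\lambda/(1+\lambda)$, we have $(1+\lambda)/(1+u\lambda)=1/(1+(u-1)v)$. If a signed measure on $[0,1]$ annihilates all these functions, differentiation at $u=1$ shows that all its moments vanish. Their span is therefore dense in $C[0,1]$. ∎

Consequently, suppose the transforms $\int(1+u\lambda)^{-1}d\zeta$ of two families of positive measures are asymptotically equivalent for each $u>0$. Then their integrals of $\varphi$ differ by $o(1)$ times the transform at $u=1$. Only finitely many $u$ are needed for each $\epsilon$, so this implication preserves uniformity in a parameter and convergence in probability.

*Proof of Theorem 2.2.* Put $N_t(\rho)=\operatorname{tr}\,tT_\rho(I+tT_\rho)^{-1}$ and $\Theta(p)=\int J^{1-\gamma}p^\gamma$. We claim that $t^{-\gamma}N_t(\mu)\to b_d\Theta(p)$.

First let $\mu$ be a finite measure with density bounded above and below on a convex body. Then $\mu(B(x,r))\ge cr^d$ for $x\in\mathcal X$ and $r\le1$. Taking $r=t^{\gamma-1}$ in (A.3) gives
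$$\sup_{x\in\mathcal X}P(x;t\mu)\le Ct^{\gamma-1},\qquad t\ge1.\tag{B.1}$$
At an interior Lebesgue point of $p$, apply Proposition A.3 at the scale $h=(J/(tp))^{1-\gamma}$. The rescaled measures converge to Lebesgue measure, so $P(x;t\mu)\sim b_dh$. Since $N_t(\mu)=t\int P(x;t\mu)\,d\mu$, dominated convergence proves the claim in this case.

In general, $N_t$ is monotone in $\rho$. It is also subadditive, because $(I+tT_{\rho+\rho'})^{-1}\preceq(I+tT_\rho)^{-1}$. The formula for $K$ gives
$$\big\|K_x/|z_x|-K_y/|z_y|\big\|_{\mathcal H}^2\le C\psi(x,y)\qquad\text{on }\mathbb R^d.$$
Suppose the support of $\rho$ is covered by $k$ sets of $\psi$-diameter at most $r$. Choose one point $y$ in each set, and split the trace along the span of these $K_y$ and its orthogonal complement. This gives
$$N_t(\rho)\le k+Ctr\,\rho(|z|^2).\tag{B.2}$$
For $r\le1$ we can always take $k\le Cr^{-d}$, by covering the sphere. Together with the trivial bound $N_t(\rho)\le3t\rho(|z|^2)$, this yields $N_t(\rho)\le C(t\rho(|z|^2))^\gamma$.

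Similarly, Hölder's inequality and $\int|z_x|^{-d-1}dx<\infty$ give $\Theta(p)\le C(\int|z_x|^2p)^\gamma$. The functional $\Theta$ is also monotone and subadditive. Approximation in $L^1(|z_x|^2dx)$ now extends the claim to every density.

A singular measure is concentrated on a compact null set, up to a part of arbitrarily small $|z|^2$-mass. For that set, (B.2) holds with $k=o(r^{-d})$. Taking $r=\epsilon t^{\gamma-1}$ and then $\epsilon\to0$ shows that the singular part contributes $o(t^\gamma)$. This proves the claim.

By (A.7) and Lemma B.1, for every admissible $\varphi$,
$$t^{1-\gamma}\sum_j\lambda_j\varphi(t\lambda_j)\to A\int_0^\infty\varphi(\lambda)\,\gamma\lambda^{-\gamma}d\lambda.\tag{B.3}$$
Approximating $\lambda^{-1}\mathbf 1_{\lambda>1}$ from above and below completes the proof. ∎

Write $f_t(x)=\langle w_t(x),y\rangle$ and $S_t=\int w_tw_t^{\mathsf T}d\mu$. With $\mathbf K$ the Gram matrix, $w_t=(I-e^{-t\mathbf K/n})w_\infty$, where $w_\infty(x)=\mathbf K^{-1}(K(x_i,x))_i$. In particular, $\operatorname{tr}S_t$ increases with $t$. From the definition of $f_t$,
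$$\operatorname{tr}S_t=\frac tn\operatorname{tr}\big(T\varphi_0(tT_X)\big),\qquad\varphi_0(\lambda)=\frac{(1-e^{-\lambda})^2}\lambda.\tag{B.4}$$
The function $\varphi_0$ is admissible, and $\int_0^\infty\varphi_0\,\gamma\lambda^{-\gamma}d\lambda=G_d$. Finally, put
$$\Psi_n(t)=\operatorname{tr}\,T(I+tT_X)^{-1}=\int P(x;t\mu_n)\,d\mu(x).$$

**Lemma B.2.** *As $\tau\to0$, $F_d(\tau)\sim b_d\tau^{\gamma-1}$. Under Assumption 2, if $1\le t\le Ln^{1/\gamma}$, then*
$$\sup_{x\in\mathcal X}\mathbf E\,P\Big(x;\frac tn\sum_{i<n}\delta_{x_i}\Big)^2\le C_Lt^{2\gamma-2}.\tag{B.5}$$
*If also $t\to\infty$, then*
$$\mathbf E\Psi_n(t)\sim\int h_nF_d(th_n/n)\,d\mu\asymp t^{\gamma-1}.\tag{B.6}$$

*Proof.* Let $k=\lceil(n-1)t^{-\gamma}\rceil$, and let $r$ be the distance from $x$ to its $k$-th nearest point among $x_1,\dots,x_{n-1}$. The variable $\mu(B(x,r))$ has the Beta$(k,n-k)$ law and is at least $cr^d$. Hence $\mathbf Er^2\le C(k/n)^{2/d}\le C_Lt^{2\gamma-2}$, and (A.3) gives (B.5). Adding a point decreases $P$, so (B.5) supplies the uniform integrability needed below.

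Fix an interior Lebesgue point $x$. Suppose first that $t/n^{1/\gamma}$ has a positive limit. The points $M_x(x_i-x)/h_n(x)$ are independent, and their total intensity tends to one in $L^1_{\rm loc}$. Their point process therefore converges in law to $\Pi$. Proposition A.3 and the extended continuous mapping theorem give $P(x;t\mu_n)/h_n(x)\Rightarrow P_\infty(\tau\Pi)$, where $\tau=\lim th_n(x)/n$. The limit is positive by Lemma A.1. Taking expectations and integrating in $x$ proves (B.6) in this case.

Suppose next that $t/n^{1/\gamma}\to0$, and use the scale $(J/(tp))^{1-\gamma}$. The mean of the rescaled measure tends to Lebesgue measure, and its atoms have mass $O(t^\gamma/n)\to0$. By Chebyshev's inequality it converges vaguely to Lebesgue measure in probability. Thus
$$\mathbf E\Psi_n(t)\sim b_d\Theta(p)\,t^{\gamma-1}.\tag{B.7}$$

To find the behavior of $F_d$ at zero, take $p\propto J$ on the unit ball, so that $h_n$ is constant. The first case gives
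$$F_d(\tau)=\lim_nh_n^{-1}\mathbf E\Psi_n(\tau n/h_n).\tag{B.8}$$
Given $\tau_k\to0$, choose $n_k$ so large that the relative error in (B.8) tends to zero and $\tau_kn_k/h_{n_k}\to\infty$. Then (B.7) yields $F_d(\tau_k)\sim b_d\tau_k^{\gamma-1}$. This in turn shows that (B.7) agrees with (B.6) for every $p$ in Assumption 2. Passing to subsequences completes the proof. ∎

**Lemma B.3** (Late times). *Under Assumption 2, for $L\ge1$ and $t=Ln^{1/\gamma}$,*
$$\mathbf E\operatorname{tr}S_\infty\le C,\qquad\mathbf E\int|w_\infty-w_t|^2d\mu\le C(L^{-1/4}+n^{-1}),$$
*where $C$ does not depend on $L$.*

*Proof.* Add an independent point $x_0\sim\mu$ and put $w=w_\infty(x_0)$. Let $r_i$ be the nearest-neighbor distance of $x_i$ among $x_0,\dots,x_n$, and let $\tilde r_i=n^{1/d}r_i$. Then
$$\mathbf P(\tilde r_0\le u)\le Cu^d,\qquad\mathbf P(\tilde r_0>u)\le e^{-cu^d}.\tag{B.9}$$

*Step 1: the inverse Gram matrix.* Let $Q$ be the inverse Gram matrix of all $n+1$ points. Take $\chi\in C_c^\infty(B(0,1/4))$ with $\chi(0)=1$. For $v\in\mathbb R^{n+1}$, the functions $g_i=v_i\chi((\cdot-x_i)/r_i)$ have disjoint supports, and $g=\sum_ig_i$ interpolates $v$.

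For odd $d$, $|g|_*^2$ is comparable to a sum of integrals of squared derivatives. For even $d$, it is comparable to
$$\sum_{|\alpha|=d/2}\iint\frac{|\partial^\alpha g(u)-\partial^\alpha g(u')|^2}{|u-u'|^{d+1}}\,du\,du',$$
and at most two of the $g_i$ contribute at each pair $(u,u')$. In both cases $|g|_*^2\le C\sum_i|g_i|_*^2\le C\sum_iv_i^2/r_i$.

The number $v^{\mathsf T}Qv$ is the least squared norm of an interpolant of $v$. Lemma A.2 $i)$ therefore gives
$$Q\preceq C\operatorname{diag}(r_i^{-1})_{i\ge0},\qquad\mathbf K^{-1}\preceq C\operatorname{diag}(r_i^{-1})_{i\ge1}.\tag{B.10}$$
Also, $1/Q_{ii}$ is the squared distance from $K_{x_i}$ to the span of the other $K_{x_j}$. By (A.2), it is at most $Cr_i$. Hence $Q_{ii}\asymp1/r_i$, and the matrix $U_{ij}=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$ has bounded operator norm. In particular, $\sum_iU_{0i}^2\le C$.

*Step 2: close pairs carry little weight.* We show that, for $0<\epsilon\le1$,
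$$\mathbf E|w|^2\le C,\qquad\mathbf E\sum_iw_i^2\mathbf 1_{\tilde r_i\le\epsilon}\le C(\epsilon^{1/3}+n^{-1}).\tag{B.11}$$

Let $d\ge2$. Block inversion gives $w_i=-Q_{0i}/Q_{00}$, so $w_i^2\le CU_{0i}^2\tilde r_0/\tilde r_i$. By exchangeability, for any function $H\ge0$,
$$\mathbf E\sum_{i\ge1}U_{0i}^2H(\tilde r_i)=\mathbf E\Big[H(\tilde r_0)\sum_{i\ge1}U_{0i}^2\Big]\le C\,\mathbf EH(\tilde r_0).$$
Hölder's inequality and (B.9) now bound the second expectation in (B.11) by
$$C(\mathbf E\tilde r_0^3)^{1/3}\big(\mathbf E\tilde r_0^{-3/2}\mathbf 1_{\tilde r_0\le\epsilon}\big)^{2/3}\le C\epsilon^{1/3}.$$
Omitting the indicator bounds the first expectation.

Let $d=1$. Let $w^{\rm LI}$ be the weights at $x_0$ of piecewise linear interpolation, extended by constants outside the range of the data. We claim that
$$\sum_i|w_i-w_i^{\rm LI}|\le C\sqrt{r_0}.\tag{B.12}$$

Put $\nu=\delta_{x_0}-\sum_iw_i\delta_{x_i}$. Then $\nu(K_{x_j})=0$ for $j\ge1$, and $\|\nu\|_K^2\le Cr_0$. Direct differentiation shows that $y\mapsto K(y,y')+|y-y'|/\pi$ is $C^2$, with second derivative $4|y-y'|/(\pi(1+y^2)^2)$. The functions $|y-\cdot|$ have uniformly bounded norms $\|\cdot\|_{\mathcal X}$, by Lemma A.2 $i)$ applied to $H^1$ extensions. Hence $H(y)=\nu(K_y)+\nu(|y-\cdot|)/\pi$ satisfies $\|H\|_{C^2(\mathcal X)}\le C\|\nu\|_K$.

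Let $\ell$ be the piecewise linear interpolant of values $v_1,\dots,v_n\in[-1,1]$. It has the form $\ell=c_0+\sum_jc_j|\cdot-x_j|$ with $|c_0|\le1$, and $\ell'$ vanishes near the endpoints of $\mathcal X$. Two integrations by parts give
$$\nu(\ell)=c_0\nu(1)+\pi\sum_jc_jH(x_j)=c_0\nu(1)+\frac\pi2\Big(\int_{\mathcal X}\ell H''-[\ell H']_{\partial\mathcal X}\Big).$$
Thus $|\langle w^{\rm LI}-w,v\rangle|=|\nu(\ell)|\le C\|\nu\|_K$, which proves (B.12).

The vector $w^{\rm LI}$ is a probability vector supported on the at most two points adjacent to $x_0$. By exchangeability, $\mathbf E\sum_i(w^{\rm LI}_i)^2\mathbf 1_{\tilde r_i\le\epsilon}\le2\mathbf P(\tilde r_0\le\epsilon)$. Together with $\mathbf Er_0\le C/n$, this proves (B.11).

*Step 3: conclusion.* Write $w=w'+w''$, where $w''$ keeps the coordinates with $\tilde r_i\le\epsilon$. Since $e^{-2u}\le1/u$ and $t/n=Ln^{1/d}$, (B.10) gives
$$|e^{-t\mathbf K/n}w|^2\le2|w''|^2+\frac{2n}t\,w'^{\mathsf T}\mathbf K^{-1}w'\le2|w''|^2+\frac{C|w|^2}{L\epsilon}.$$
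Take expectations and choose $\epsilon=L^{-3/4}$. ∎

*Proof of Theorem 2.3.* By the spectral theorem, each function on the right of (B.8) has the form $\int(1+\tau\lambda)^{-1}d\zeta^{(n)}$ with $\zeta^{(n)}\ge0$. The measures $d\zeta^{(n)}/(1+\lambda)$ have bounded mass. A subsequential weak limit on $[0,\infty]$ gives the required representation, plus a term $c_\infty/\tau$ from a possible atom at infinity. Since $\tau F_d(\tau)\to0$ as $\tau\to0$, we have $c_\infty=0$. Uniqueness follows from Lemma B.1.

We have $V_d(\tau)=\tau\int\varphi_0(\tau\lambda)\,d\zeta_d$. Lemmas B.1 and B.2, with (A.7), give $V_d(\tau)\sim a_dG_d\tau^\gamma$. In particular $\zeta_d((0,\infty))>0$, so $V_d$ is strictly increasing. Continuity follows by dominated convergence.

Under Assumption 2, (B.4), (B.6) and Lemma B.1 give
$$\mathbf E\operatorname{tr}S_{Ln^{1/\gamma}}\to\int V_d\big(L(J/p)^{1/d}\big)\,d\mu .$$
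Letting $L\to\infty$ and using Lemma B.3, we obtain $V_d(\infty)=\lim_n\mathbf E\operatorname{tr}S_\infty<\infty$.

For $d=1$, take $\mu$ uniform on $[0,1]$. The average of $|w^{\rm LI}|^2$ over each gap between samples is $\int_0^1(u^2+(1-u)^2)\,du=2/3$. The two end intervals have expected total length $2/(n+1)$. Now (B.12) gives $V_1(\infty)=2/3$. ∎

## Appendix C. Proof of Proposition 3.2

In case I, put $\bar t=n^\beta$ and fix $\beta'\in(\beta,1-2/q)$. In case II, put $\bar t=n^{0.9/\gamma}$ and fix $\beta'\in(\beta,1)$.

Define $T'$ and $T'_X$ like $T$ and $T_X$, but omit the points with $|z_x|^2>n^{1-\beta'}$. In case II this changes nothing for large $n$. In case I, the moment assumption and $q(1-\beta')/2>1$ give
$$\mathbf P(T'_X\ne T_X)\to0,\qquad\|T-T'\|\le Cn^{-\beta'}.\tag{C.1}$$

**Lemma C.1.** *There are numbers $\eta_n\to0$ such that the event*
$$\Omega_n=\{\pm(T_X-T)\preceq\eta_n(T+I/\bar t)\}$$
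*has probability tending to one. In case II, $\mathbf P(\Omega_n^c)\le2\exp(-n^c)$ for large $n$.*

*Proof.* We use the operator Bernstein inequality in the form given in [5]. Let $Y_i$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le b$ and $\mathbf EY_i^2\preceq V$, where $V$ is trace class. Put $g=\log(2e\operatorname{tr}V/\|V\|)$. For $u\ge1$, with probability at least $1-2e^{-u}$,
$$\Big\|\frac1n\sum_iY_i-\mathbf EY_1\Big\|\le\frac{4ubg}{3n}+\sqrt{\frac{2u\|V\|g}n}.$$

Take $Y_i=\xi_i\otimes\xi_i$, where $\xi_i=\bar t^{1/2}(I+\bar tT)^{-1/2}K_{x_i}$ for retained points and $\xi_i=0$ otherwise. We may take $b=3n^{1+\beta-\beta'}$ in case I, and $b=Cn^{0.9}$ in case II by (B.1). In both cases $b\le Cn^{1-c}$. We may take $V=b\,\bar tT(I+\bar tT)^{-1}$, for which $g=O(\log n)$. Choose $u=n^{c/2}$ and use (C.1). ∎

On $\Omega_n$ and for large $n$, we have $T\preceq2T_X+I/\bar t$. For every label vector $y$, the flow satisfies $\mu_n(f_t^2)\le|y|^2/n$ and $\|f_t\|_{\mathcal H}^2\le t|y|^2/n$. Consequently, on $\Omega_n$,
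$$\|S_t\|\le\frac{2+t/\bar t}n,\qquad\|T^{1/2}e^{-tT_X}\|^2\le\frac C{1+\min\{t,\bar t\}}.\tag{C.2}$$

Put $g_t=e^{-tT}f_\star$, so that $\|g_t\|_\mu^2=B(t)$. We decompose the error as
$$f_t-f_\star=Z_t-g_t+\Delta_t,\qquad Z_t=\langle w_t,\varepsilon\rangle,\quad\Delta_t=g_t-e^{-tT_X}f_\star.\tag{C.3}$$

**Lemma C.2** (Bias). *We have $\sup_{t\le\bar t}\|\Delta_t\|_\mu^2=o_P(n^{-\beta})$ and $\sup_{t\ge\bar t}\|\Delta_t\|_\mu^2=O_P(1/\bar t)$.*

*Proof.* The second claim follows from (1) and (C.2). For the first, Duhamel's formula gives
$$\Delta_t=\int_0^te^{-(t-u)T_X}(T_X-T)g_u\,du .$$
By (C.1), (C.2) and the Cauchy–Schwarz inequality, with probability tending to one,
$$\sup_{t\le\bar t}\|\Delta_t\|_\mu^2\le C\log n\int_0^\infty\|(T'_X-T)g_u\|_{\mathcal H}^2\,du .$$
For deterministic $g$, independence gives $\mathbf E\|(T'_X-T')g\|_{\mathcal H}^2\le3n^{-\beta'}\|g\|_\mu^2$. Also $\|(T-T')g\|_{\mathcal H}^2\le\|T-T'\|\,\|g\|_\mu^2$, because $0\preceq T-T'\preceq T$. Since $\int_0^\infty\|g_u\|_\mu^2\,du\le R^2/2$, the supremum is $O_P(n^{-\beta'}\log n)$. ∎

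**Lemma C.3** (Variance). *For admissible $\varphi$, uniformly in $\log n\le t\le\bar t$,*
$$t^{1-\gamma}\operatorname{tr}\big(T\varphi(tT_X)\big)=A\int_0^\infty\varphi\,\gamma\lambda^{-\gamma}d\lambda+o_P(1).\tag{C.4}$$
*Moreover, $\operatorname{tr}S_t=(1+o_P(1))v_n(t)$ uniformly in $\log n\le t\le t_1$. Here $t_1=\bar t$ in case I, and $t_1=Ln^{1/\gamma}$ with any fixed $L\ge1$ in case II.*

*Proof.* On $\Omega_n$, for fixed $u>0$ and all $t\le\bar t$,
$$\pm ut(T_X-T)\preceq\eta_n\max\{1,u\}(I+utT).$$
So $\Psi_n(ut)\sim\operatorname{tr}T(I+utT)^{-1}$ uniformly. Lemma B.1 and (B.3) give (C.4). With (B.4) and (1), this also proves the second claim for $t\le\bar t$.

For later times in case II, we show that $\Psi_n$ concentrates. Fix $L'$ and let $1\le t\le L'n^{1/\gamma}$. Put
$$D=I+tT_X,\qquad D_i=D-\tfrac tnK_{x_i}\otimes K_{x_i},\qquad P_i=\langle K_{x_i},D_i^{-1}K_{x_i}\rangle .$$
Since $\gamma\ge1/2$, we have $tT\preceq Cn^{0.2}D$ on $\Omega_n$. Also $\langle D_i^{-1}K_{x_i},DD_i^{-1}K_{x_i}\rangle=P_i(1+tP_i/n)$. On $\Omega_n$, the Sherman–Morrison formula therefore gives
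$$0\le\operatorname{tr}T(D_i^{-1}-D^{-1})=\frac tn\,\frac{\langle D_i^{-1}K_{x_i},TD_i^{-1}K_{x_i}\rangle}{1+tP_i/n}\le Cn^{-0.8}P_i .$$
Off $\Omega_n$, this difference is at most $\operatorname{tr}T$. The Efron–Stein inequality, (B.5) and Lemma C.1 yield
$$\operatorname{Var}\Psi_n(t)\le Cn^{-0.6}t^{2\gamma-2}.$$

Apply Chebyshev's inequality on a geometric grid of ratio $1+\epsilon$, which has $O(\log n)$ points. Between grid points, use that $\Psi_n(t)$ decreases and $t\Psi_n(t)$ increases. Together with (B.6), this shows that, for each fixed $u$ and uniformly in $\bar t\le t\le t_1$,
$$\Psi_n(ut)=(1+o_P(1))\int h_nF_d(uth_n/n)\,d\mu .$$
Lemma B.1, applied to $\varphi_0$, and (B.4) finish the proof. ∎

*Proof of Proposition 3.2.* Let $D_n(t)=\mathcal R_n(t)+n^{-\beta}$. In case II, $D_n(t)\ge cn^{-0.1}$ for $t\ge\bar t$. Lemma C.2 thus gives $\sup_{t\in\mathcal T_n}\|\Delta_t\|_\mu^2/D_n(t)=o_P(1)$ in both cases. It remains to prove the claim for $\|Z_t-g_t\|_\mu^2$.

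*Times $t\le t_1$.* Condition on the inputs. We use the Gaussian quadratic form inequality [10, Lemma 1] and the Gaussian tail bound. For each $t$, with probability at least $1-4e^{-u}$,
$$\big|\|Z_t\|_\mu^2-\sigma^2\operatorname{tr}S_t\big|\le2\sigma^2\Big(\sqrt{u\|S_t\|\operatorname{tr}S_t}+u\|S_t\|\Big),\qquad|\langle Z_t,g_t\rangle_\mu|\le\sigma\sqrt{2u\|S_t\|B(t)}.\tag{C.5}$$
Take $u=4\log n$ and a union bound over a grid of mesh at most $1/n$ in $[0,t_1]$, with $O(n^3)$ points.

By (C.2), $\|S_t\|\log n=o(D_n(t))$ uniformly on $\Omega_n$. By Lemma C.3, $\operatorname{tr}S_t-v_n(t)=o_P(D_n(t))$ uniformly for $t\ge\log n$. This also holds for $t\le\log n$, where both terms are $O_P(\log n/n)$ by monotonicity. The claim therefore holds on the grid.

The maps $t\mapsto Z_t$ and $t\mapsto g_t$ are Lipschitz into $L^2(\mu)$, with constants $Cn^{-1}\sum_i|\varepsilon_i||z_{x_i}|=O_P(1)$ and $CR$. Moreover, $v_n(t)$ increases, $v_n(t)/t^2$ decreases, and $v_n(2)=O(1/n)$. These facts extend the claim to all $t\le t_1$. Case I is complete.

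*Times $t\ge t_1=Ln^{1/\gamma}$ in case II.* In an ordered eigenbasis of $\mathbf K$, the variable $Z_\infty(x)-Z_{t_1}(x)$ is, given the inputs, a sum of independent centered terms. For $t\ge t_1$, $Z_\infty(x)-Z_t(x)$ is obtained by multiplying these terms by a monotone sequence in $[0,1]$. By summation by parts, its absolute value is at most the largest absolute partial sum. Doob's inequality and Lemma B.3 give
$$\mathbf E\sup_{t\ge t_1}\|Z_t-Z_{t_1}\|_\mu^2\le16\sigma^2\,\mathbf E\int|w_\infty-w_{t_1}|^2d\mu\le C(L^{-1/4}+n^{-1}).$$
For $t\ge t_1$, we also have $B(t)\to0$ uniformly, $D_n(t)\ge c$, and
$$0\le v_n(t)-v_n(t_1)\le V_d(\infty)-V_d(cL).$$
Use the result at $t_1$, let $n\to\infty$, and then let $L\to\infty$. ∎

## Appendix D. Proofs for Section 4

*Proof of Theorem 4.1.* Write $s=s_n$. We use the lemmas of Appendix C in case I with $\beta>1/(1+\gamma)$, so that $s=o(\bar t)$. The definitions give
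$$\frac{\sigma^2As^\gamma}n=\frac{(2\gamma+1)(\gamma+1)R^2}{\gamma s},\qquad\frac{\sigma^2AG_dt_\star^\gamma}n=\frac{R^2}{2e\gamma t_\star},\qquad\kappa_d\mathcal M_n=\frac{(1+\gamma)R^2}{2e\gamma t_\star}.\tag{D.1}$$
Let $\ell(\lambda)=(1-\lambda^{-1/2})_+$ be Pinsker's filter. The integrals of $\ell$, $\ell^2$ and $\ell(1-\ell)$ against $\gamma\lambda^{-\gamma-1}d\lambda$ are, respectively,
$$\frac1{2\gamma+1},\qquad\frac1{(2\gamma+1)(\gamma+1)},\qquad\frac\gamma{(2\gamma+1)(\gamma+1)}.\tag{D.2}$$
We have $1-e^{-\lambda}\ge\ell(2e\lambda)$, with strict inequality almost everywhere. Integrating the squares against the same measure shows that $\kappa_d>1$.

$i)$ We may assume $\epsilon<1$. For the indices with $s\lambda_j>1$, put $\ell_j=\ell(s\lambda_j)$. Draw $f_\star=\sum_j\vartheta_j\phi_j$ with independent coefficients
$$\vartheta_j\sim\mathcal N\Big(0,(1-\tfrac\epsilon2)\frac{\sigma^2}n\frac{\ell_j}{1-\ell_j}\Big).$$
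With $\xi_j$ independent standard Gaussians,
$$\|f_\star\|_{\mathcal H}^2=(1-\tfrac\epsilon2)\frac{\sigma^2s}n\sum_j\ell_j(1-\ell_j)\xi_j^2 .$$
By (B.3), (D.1) and (D.2), its mean tends to $(1-\epsilon/2)R^2$. Its variance is $O(s/n)\to0$. Thus $f_\star$ lies in the ball with probability tending to one.

On the span of these $\phi_j$, we have $\|g\|_{\mathcal H}^2\le s\|g\|_\mu^2$. Hence $\mu_n(g^2)\le(1+2\eta_n)\|g\|_\mu^2$ on $\Omega_n$. On that event, the posterior law of $\vartheta$ is Gaussian with covariance at least
$$\frac{1-\epsilon/2}{1+2\eta_n}\,\frac{\sigma^2}n\operatorname{diag}(\ell_j).$$
By Anderson's inequality, a Gaussian measure gives the most mass to the ball centered at its mean. Given the data, $\mathcal E(\hat f_n)$ is therefore stochastically at least
$$\frac{1-\epsilon/2}{1+2\eta_n}\,\frac{\sigma^2}n\sum_j\ell_j\xi_j^2=(1-\tfrac\epsilon2+o_P(1))\mathcal M_n .$$
The equality uses (B.3), (D.1), (D.2) and $\sum_j\ell_j\to\infty$. Averaging over the prior yields the required sequence in the ball.

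$ii)$ By (1) and (D.1), $\mathcal R_n(t_\star)\le(\kappa_d+o(1))\mathcal M_n$. Since $n^{-\beta}=o(\mathcal M_n)$, the claim follows from Theorem 3.1.

$iii)$ Fix $a>0$. By Theorem 2.2, there are indices $j=j(n)$ with $2t_\star\lambda_j\to a$. Take $f_\star=R\sqrt{\lambda_j}\,\phi_j$, which has norm $R$. By (1) and (D.1), locally uniformly in $u\ge0$,
$$\frac{2t_\star}{R^2}\mathcal R_n(ut_\star)\to H_a(u):=ae^{-au}+\frac{u^\gamma}{e\gamma}.$$
In these units, $\kappa_d\mathcal M_n$ equals $H_1(1)=(1+1/\gamma)/e$. Taking $a=1$ proves the first assertion. Since $v_n$ is increasing, large values of $u$ do not affect the infimum. Theorem 3.1 thus gives
$$\frac{2t_\star}{R^2}\inf_{t\in\mathcal T_n}\mathcal E(f^m_t)=\min_{u\ge0}H_a(u)+o_P(1).$$

For $d\ge2$, take $a=1$. The derivative $H_1'$ has the sign of $1-u^{1-\gamma}e^{1-u}$, so the only local minima are at $0$ and $1$. Since $H_1(1)\le2.5/e<1=H_1(0)$, the minimum is $H_1(1)$.

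For $d=1$, we use the inequality $(1-e^{-v})^2\le\frac{20}{49}v$. To prove it, note that the maximizer of $(1-e^{-v})^2/v$ solves $e^v=1+2v$. It exceeds $5/4$, because $e^{5/4}<7/2$. The maximum is therefore $4v/(1+2v)^2\le20/49$. Now choose $a^3=49/(5e^2)$. Then
$$H_a(u)\ge a-a\sqrt{20au/49}+\tfrac2e\sqrt u=a,\qquad\frac a{H_1(1)}=\Big(\frac{49e}{135}\Big)^{1/3}>0.995 .$$

$iv)$ Choose a smooth, compactly supported function $r_0$ on $[0,\infty)$, equal to one on $[0,1/2]$, with $0\le r_0\le1-\ell$. We can make $\int(1-r_0)^2\gamma\lambda^{-\gamma-1}d\lambda$ arbitrarily close to the second number in (D.2).

As a function of $v=e^{-\lambda}$, $r_0$ belongs to $C^1[0,1]$. Approximate it in $C^1$ by a polynomial with the same endpoint values. This gives $r(\lambda)=\sum_{k=1}^N\alpha_ke^{-k\lambda}$ with $\sum_k\alpha_k=1$ and $|r-r_0|\le\delta\min\{\lambda,e^{-\lambda}\}$, where $\delta$ is as small as we wish. We can therefore arrange that
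$$\sup_\lambda\lambda r(\lambda)^2\le1+\tfrac\epsilon2,\qquad\int_0^\infty(1-r)^2\gamma\lambda^{-\gamma-1}d\lambda\le\frac{1+\epsilon/2}{(2\gamma+1)(\gamma+1)} .$$

By (C.3) and Lemma C.2,
$$\sum_k\alpha_kf_{ks}-f_\star=\sum_k\alpha_kZ_{ks}-r(sT)f_\star+o_P(\mathcal M_n^{1/2})\quad\text{in }L^2(\mu).$$
The bias satisfies $\|r(sT)f_\star\|_\mu^2\le(1+\epsilon/2)R^2/s$.

Let $S$ be the matrix defined like $S_t$ from the weights $\sum_k\alpha_kw_{ks}$. By (C.2), $\|S\|=O_P(1/n)$. As in (B.4), $\operatorname{tr}S=\frac sn\operatorname{tr}(T\varphi(sT_X))$, with the admissible function $\varphi=(1-r)^2/\lambda$. By (C.4) and (D.1),
$$\sigma^2\operatorname{tr}S\le(1+\tfrac\epsilon2+o_P(1))\frac{R^2}{\gamma s}.$$
The inequalities (C.5), applied to $S$ and $r(sT)f_\star$, now bound the risk by $(1+\epsilon/2+o_P(1))\mathcal M_n$. Finally, (2) transfers this bound to the network. ∎

*Proof of Proposition 4.2.* Let $L_0=0$. We choose $L_k\ge L_{k-1}+3$ recursively. For $k\ge1$, spread the mass $m_k=2^{-k-1}L_k^{-q}$ uniformly on the unit ball centered at $(L_k,0,\dots,0)$. Spread the remaining mass uniformly on the unit ball at the origin. The resulting distribution has a density and a finite $q$-th moment.

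By (A.5), the function
$$y\mapsto y_{(1)}\int\!\!\int_{L_{k-1}+1}^{L_{k-1}+2}\mathbf 1_{\theta\cdot y>c}\,dc\,d\theta,$$
where $y_{(1)}$ is the first coordinate, belongs to $\mathcal H$. Let $f^{(k)}$ be its multiple of norm $R$. It depends only on $L_{k-1}$, vanishes on the balls with index below $k$, and grows linearly along the first axis. For large $L_k$, it follows that $\|f^{(k)}\|_\mu^2\ge c_km_kL_k^2$, where $c_k>0$ does not depend on $L_k$.

Let $n_k=\lfloor1/(4m_k)\rfloor$. Then
$$n_k^{1/(1+\gamma)}\|f^{(k)}\|_\mu^2\ge c_k'L_k^{2-qd/(2d+1)},$$
where $c_k'>0$ also does not depend on $L_k$. The exponent is positive, so we can choose $L_k$ to make the right side exceed $k$.

Since $\sum_{j\ge k}m_j\le2m_k$, with probability at least $1/2$ none of the $n_k$ inputs falls in a ball with index at least $k$. On that event, the data have the same law under $f^{(k)}$ and $-f^{(k)}$. Every estimate is at distance at least $\|f^{(k)}\|_\mu$ from one of these two functions. For one of the two signs, the excess risk is therefore at least $k\,n_k^{-1/(1+\gamma)}$ with probability at least $1/4$. ∎
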